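# On the Oracle Complexity of the Argmin Mapping in Convex Semi-Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how many calls to a separation oracle are needed to compute an exact optimal solution of a slightly perturbed convex semi-infinite program. The program is consistent, its variables range over a known compact convex subset of a ball of radius $R$ in $\mathbb{R}^n$, and its constraint functions are 1-Lipschitz. Finite subproblems are solved exactly, and only oracle calls are counted. For $0<\varepsilon\leqslant R$, we show that $\lceil 5n\ln(12nR/\varepsilon)\rceil$ calls suffice when the right hand side, and nothing else, may be perturbed by $\varepsilon$. No constraint qualification, growth condition or condition number is involved. Hence a Lipschitz constant $\kappa$ of the argmin mapping under right hand side perturbations of size $\delta/\kappa$ is enough to locate the solution within distance $\delta$, at a cost logarithmic in $\kappa R/\delta$. For deterministic methods in the supremum norm and $n\geqslant3$, the order $n\ln\kappa$ is unavoidable. We also consider the stopping test of the classical exchange methods, which asks for an $\varepsilon$-feasible optimal solution of an *unperturbed* finite subproblem. With linear constraints, it can be met in a number of calls polynomial in $n$ and $\ln(R/\varepsilon)$. With nonlinear convex constraints, $R=1$, $n\geqslant4$ and $\varepsilon\leqslant1/8$, every deterministic method needs more than $(8\varepsilon)^{-(n-3)/2}$ calls in the worst case.

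**Keywords** Argmin mapping · Lipschitz modulus · Backward error · Oracle complexity · Exchange methods · Semi-infinite programming

**Mathematics Subject Classifications (2020)** 90C34 · 90C31 · 90C60 · 49J53

## 1 Introduction

We deal with the parametrized semi-infinite problem

$$
\pi(b):\quad \operatorname{Inf}\ f(x)\quad\text{s.t.}\quad g_t(x)\geqslant b_t,\ t\in T,\quad x\in X. \tag{1}
$$

The following assumptions stand throughout. The space $\mathbb{R}^n$ carries an arbitrary norm, with closed unit ball $B$, and $X\subset RB$ is compact and convex. The objective $f:X\to\mathbb{R}$ is lower semicontinuous and quasiconvex. The index set $T$ is a compact metric space, each $g_t$ is concave and 1-Lipschitz on $X$, and $t\mapsto g_t(x)$ is continuous for each $x$. The parameter $b$ ranges over $C(T,\mathbb{R})$, with the supremum norm. We speak of *linear constraints* when $g_t(x)=a_t'x$ with dual norm $\|a_t\|_*\leqslant1$.

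Let $\mathcal F(b)$ and $\mathcal F^*(b)$ be the feasible and the optimal set of $\pi(b)$. We fix a nominal parameter $\overline b$ with $\mathcal F(\overline b)\neq\emptyset$, and measure constraint violations by

$$
\varphi_t(x):=\overline b_t-g_t(x),\qquad \varphi(x):=\max_{t\in T}\varphi_t(x).
$$

For $K\subset X$ and $D\subset T$ we write $K[D]:=\{x\in K\mid\varphi_t(x)\leqslant0,\ t\in D\}$.

Our starting point is the work of Cánovas, Gómez-Senent and Parra [4] on the Lipschitz modulus of the argmin mapping of linear semi-infinite programs. They proved that, under strong Lipschitz stability, perturbations of the right hand side alone determine this modulus. They also bounded it from below through the inverses of the optimal bases, and showed that the bound is exact in several cases. Related stability results can be found in [2, 3, 5, 6].

Such a modulus is meant to act as a condition number, turning an error in the data into an error in the solution. To use it in this way one needs an algorithm whose error *is* a small change of $b$.

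**Definition 1** Let $\varepsilon>0$.

(a) A *backward $\varepsilon$-solution* is a point of $\mathcal F^*(b)$ for some $b\in C(T,\mathbb{R})$ with $\|b-\overline b\|_\infty\leqslant\varepsilon$.

(b) An *$\varepsilon$-discretization* is a pair $(D,\widehat x)$ such that $D\subset T$ is finite, $\widehat x$ minimizes $f$ on $X[D]$, and $\varphi(\widehat x)\leqslant\varepsilon$.

The point in (b) is always a backward $\varepsilon$-solution (Lemma 1). The goal of this paper is to estimate how many searches for a violated constraint are needed to produce each of these objects. These searches, which we model by an oracle, are global optimization problems over $T$, and they are usually the expensive part of semi-infinite programming.

Two families of methods should be recalled. The exchange methods of Remez, Kelley [12] and Blankenship and Falk [1] stop exactly when they reach an $\varepsilon$-discretization. See [11] for a survey and [22] for inexact oracles. However, they may take exponentially many steps in $n$ [20, Sect. 3.3.2]. The center of gravity method [14, 21] and the ellipsoid method [9, 19] take polynomially many steps, but their guarantee concerns the objective value. A Lipschitz modulus cannot convert that guarantee into a distance.

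*Example 1* Minimize $x_1+\theta x_2$ subject to $x_1\geqslant b_1$, $x_2\geqslant b_2$, with $\theta>0$ and $\overline b=0_2$. In the supremum norm the Lipschitz modulus is 1 for every $\theta$. Yet $(0,1)'$ is feasible, has objective gap $\theta$, and lies at distance 1 from the solution.

The closest antecedent known to us is due to Dadush, Végh and Zambelli [7]. They obtain exact primal and dual solutions over a polyhedron given by an oracle, in $O(n^2\log(n/\delta))$ calls, where $\delta$ is a condition number of the constraint system. Infinite systems need not have such a positive $\delta$. An oracle method for linear semi-infinite feasibility problems is given in [17]. To our knowledge, no bound polynomial in $n$ and $\ln(R/\varepsilon)$ alone was available for either part of Definition 1, even for linear problems.

The paper is organized as follows. Section 2 describes the oracle and gathers the preliminary results. Section 3 shows that a backward $\varepsilon$-solution can be found in $\lceil5n\ln(12nR/\varepsilon)\rceil$ calls (Theorem 1). It also derives the distance estimate and extends the result to monotone variational inequalities (Theorem 2). Section 4 gives a lower bound for deterministic methods in the supremum norm (Theorem 3), which matches Theorem 1 up to a constant factor when $n\geqslant3$ and $\varepsilon/R\leqslant\min\{1/n,1/128\}$. Section 5 proves that, with linear constraints, even an $\varepsilon$-discretization can be found in polynomially many calls (Theorem 4). Section 6 shows that no deterministic method achieves this for nonlinear constraints (Theorem 5), so the perturbation of $b$ is essential there. Section 7 contains the conclusions.

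## 2 Preliminaries

An algorithm knows the norm, $X$, $R$ and $f$. It has access to the constraints only through an *oracle of accuracy $\gamma\geqslant0$*. Given $x\in X$ and $\tau\in\mathbb{R}$, the oracle either

- returns a constraint, that is, a function $\varphi_t$, with $\varphi_t(x)>\tau$, or
- asserts that $\varphi(x)\leqslant\tau+\gamma$.

Maximizing $t\mapsto\varphi_t(x)$ up to an error $\gamma$ provides such an oracle. As in the analysis of exchange methods, computations on the known data and the returned constraints are exact and are not counted. Running time is considered only in Proposition 2. A computed $\varepsilon$-discretization must consist of returned constraints.

Our lower bounds hold for a stronger *maximizing oracle*, which returns some $\varphi_t$, of its own choice, with $\varphi_t(x)=\varphi(x)$.

**Lemma 1** *Let $K=\{x\in X\mid\varphi_{t_k}(x)\leqslant\tau_k,\ k\in J\}$, where $J$ is finite and $\tau_k\geqslant0$. If $\widehat x\in K$ and $\varphi(\widehat x)\leqslant\varepsilon$, then there is $b\in C(T,\mathbb{R})$ with $\overline b-\varepsilon\leqslant b\leqslant\overline b$ and $\widehat x\in\mathcal F(b)\subset K$. In particular, if $\widehat x$ minimizes $f$ on $K$, then $\widehat x\in\mathcal F^*(b)$.*

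*Proof* Put $b_t:=\min\{\overline b_t,g_t(\widehat x)\}$. This function is continuous, satisfies the stated bounds, and makes $\widehat x$ feasible. If $x\in\mathcal F(b)$, then $\varphi_{t_k}(x)\leqslant\max\{0,\varphi_{t_k}(\widehat x)\}\leqslant\tau_k$ for all $k\in J$. □

The next lemma says that one call gives information about a whole ball. We refer to it as *testing $y$ at level $\tau$*, the radius $h$ being understood.

**Lemma 2** *Let $h>0$, $\gamma\leqslant h$, $\tau\in\mathbb{R}$ and $W:=X\cap(y+hB)\neq\emptyset$. One call yields one of the following outcomes:*

(R) *a constraint with $\varphi_t>\tau$ on $W$;*

(A) *the assertion that $\varphi\leqslant\tau+5h$ on $W$.*

*Proof* Call the oracle at any point of $W$ with threshold $\tau+2h$. Each $\varphi_t$ varies by at most $2h$ on $W$. □

We also need some convex geometry. Grünbaum's theorem [10] states that a closed half-space containing the centroid of a convex body contains at least the fraction $e^{-1}$ of its volume. Part (b) below is a variant of the shallow cuts of [9, Sect. 3.3].

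**Lemma 3** *Let $L\subset\mathbb{R}^n$ be bounded and convex with nonempty interior, and put $M:=2(n+1)^2$.*

(a) *A convex subset of $L$ which misses the centroid of $L$ has volume at most $(1-e^{-1})\operatorname{vol}L$.*

(b) *There are $p_0,\dots,p_n\in L$, with average $\overline p$, such that a convex subset of $L$ which misses one of $p_0,\dots,p_n,\overline p$ has volume at most $(1-e^{-2})\operatorname{vol}L$, and every affine function $\ell$ satisfies*

$$
\sup_L\ell-\ell(\overline p)\leqslant M\Big(\max_i\ell(p_i)-\ell(\overline p)\Big). \tag{2}
$$

*Proof* A convex set missing a point lies in a closed half-space having that point on its boundary. Thus (a) follows from Grünbaum's theorem.

For (b), let $y$ be the centroid, and let $v_0,\dots,v_n$ be the vertices of a simplex of maximum volume in $\operatorname{cl}L$. Put $p_i:=y+(v_i-y)/(n+1)$. Each $p\in\{p_0,\dots,p_n,\overline p\}$ is the image of $y$ under a homothety with ratio $n/(n+1)$ and center in $\operatorname{cl}L$. So $p$ is interior to $L$, and it is the centroid of a convex subset of $\operatorname{cl}L$ of volume $(n/(n+1))^n\operatorname{vol}L\geqslant e^{-1}\operatorname{vol}L$. Grünbaum's theorem for that subset gives the volume bound.

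Let $\mu:=\max_i\ell(v_i)$ and $s:=\sum_i(\mu-\ell(v_i))$. By maximality of the simplex, the barycentric coordinates of each $x\in L$ lie in $[-1,1]$. Hence $|\ell(x)-\mu|\leqslant s$, and the left hand side of Eq. 2 is at most $2s$. Finally, $\max_i\ell(p_i)-\ell(\overline p)=s/(n+1)^2$. □

## 3 Exact Solutions under Right Hand Side Perturbations

The method of this section applies the center of gravity rule [14, 21] to a *neighborhood* of the set of remaining candidates. The volume of that neighborhood is bounded below while any candidate remains, so the process ends with no candidates at all.

For this to work, each step must remove a whole ball, and no later constraint may exclude a point that has been accepted. We reconcile these requirements by raising the feasibility tolerance slightly at each step. An increasing tolerance was used against cycling in [8], shifted right hand sides were used to obtain feasible points in [16], and minimization over small boxes goes back to [15].

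A *local rule* assigns to each nonempty compact convex set $W\subset X$ a point $x\in W$ and a convex set $H\subset X$ with $H\cap W=\emptyset$. One should think of $H$ as the set of points better than $x$. In this section,

$$
0<\varepsilon\leqslant R,\qquad N:=\lceil5n\ln(12nR/\varepsilon)\rceil,\qquad h:=\frac{\varepsilon}{5N}. \tag{3}
$$

**Proposition 1** *Fix a local rule. At most $N$ calls to an oracle of accuracy $h$ produce a set*

$$
K=\{x\in X\mid\varphi_{t_k}(x)\leqslant\tau_k,\ k\in J\},\qquad J\text{ finite},\quad0\leqslant\tau_k\leqslant\varepsilon,
$$

*and a nonempty finite family $(x^i,H_i)_{i\in I}$ of outputs of the rule, such that*

$$
x^i\in K\ \text{ and }\ \varphi(x^i)\leqslant\varepsilon\ \text{ for all }i\in I,\qquad K\cap\bigcap_{i\in I}H_i=\emptyset. \tag{4}
$$

*Proof* We proceed in three steps.

*Step 1. The procedure.* Put $K_1:=Z_1:=X$ and $\tau_k:=5(k-1)h$. Suppose that we have a compact convex set $K_k$ and a convex set $Z_k\subset K_k$. If $Z_k=\emptyset$, stop. Otherwise let $y^k$ be the centroid of $L_k:=Z_k+hB$. Since $y^k\in L_k$, the ball $y^k+hB$ meets $Z_k$. Test $y^k$ at level $\tau_k$.

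- In case (R), with index $t_k$, put $k$ in $J$ and define
$$K_{k+1}:=\{x\in K_k\mid\varphi_{t_k}(x)\leqslant\tau_k\},\qquad Z_{k+1}:=Z_k\cap K_{k+1}.$$
- In case (A), put $k$ in $I$. Let $(x^k,H_k)$ be the output of the rule for $K_k\cap(y^k+hB)$, and define
$$K_{k+1}:=K_k,\qquad Z_{k+1}:=Z_k\cap H_k.$$

*Step 2. Termination.* In both cases $Z_{k+1}$ is disjoint from $y^k+hB$. So $L_{k+1}$ is a convex subset of $L_k$ which misses $y^k$. Suppose that $N$ iterations have been made and $Z_{N+1}\neq\emptyset$. Lemma 3(a) gives

$$
h^n\operatorname{vol}B\leqslant\operatorname{vol}L_{N+1}\leqslant(1-e^{-1})^N(R+h)^n\operatorname{vol}B,
$$

whence $N\leqslant2.2\,n\ln(1+5NR/\varepsilon)$.

Write $Q:=nR/\varepsilon\geqslant1$ and $\Lambda:=\ln(12Q)$, so that $2\leqslant\Lambda\leqslant5Q$ and $N\leqslant5.5\,n\Lambda$. Then

$$
1+5NR/\varepsilon\leqslant28\Lambda Q\leqslant(12Q)^2.
$$

This gives $N\leqslant4.4\,n\Lambda$, which contradicts Eq. 3.

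*Step 3. Properties of the output.* Let $K$ be the last set $K_k$. The last set $Z_k$ equals $K\cap\bigcap_{i\in I}H_i$, and it is empty. Since $K\supset\mathcal F(\overline b)\neq\emptyset$, we have $I\neq\emptyset$.

For $i\in I$ we have $x^i\in K_i$ and, by (A), $\varphi(x^i)\leqslant\tau_{i+1}\leqslant\tau_{N+1}=\varepsilon$. Every later constraint is imposed at a level $\tau_k\geqslant\tau_{i+1}$. Hence $x^i\in K$. □

**Theorem 1** *With the notation of Eq. 3, at most $N$ calls to an oracle of accuracy $\varepsilon/(5N)$ produce a point $\widehat x$ such that $\widehat x\in\mathcal F^*(b)$ for some $b\in C(T,\mathbb{R})$ with $\overline b-\varepsilon\leqslant b\leqslant\overline b$.*

*Proof* Let the local rule return a minimizer $x$ of $f$ on $W$, together with $H:=\{u\in X\mid f(u)<f(x)\}$. Among the points $x^i$ of Proposition 1, let $\widehat x$ have the least objective value. By Eq. 4, it minimizes $f$ on $K$. Now apply Lemma 1. □

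*Remark 1* If $\mathcal F(\overline b+\varepsilon)\neq\emptyset$, we may apply the theorem to $\overline b+\varepsilon$. The resulting backward $\varepsilon$-solution is feasible for $\pi(\overline b)$. The proof also covers lexicographic minimization of finitely many continuous convex objectives, with the same $N$. Indeed, lexicographic minimizers exist on compact sets, and strict lexicographic sublevel sets are convex.

We can now state what Lipschitz stability provides algorithmically. Let

$$
\mathcal S(c,b):=\arg\min\{c'x\mid a_t'x\geqslant b_t,\ t\in T,\ x\in\mathbb{R}^n\}
$$

be the mapping studied in [4], with $\|a_t\|_*\leqslant1$.

**Corollary 1** *Let $\kappa,\rho,\delta>0$ and $\varepsilon:=\min\{\rho,\delta/\kappa,R\}$. Assume one of the following:*

(a) *$d(x,\mathcal F^*(\overline b))\leqslant\kappa\|b-\overline b\|_\infty$ whenever $\|b-\overline b\|_\infty\leqslant\rho$ and $x\in\mathcal F^*(b)$.*

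(b) *The constraints are linear, $f(x)=\overline c'x$ and $X=RB$. The mapping $\mathcal S(\overline c,\cdot)$ is single-valued and $\kappa$-Lipschitz on the closed ball of radius $\rho$ around $\overline b$, and $\mathcal S(\overline c,\overline b)=\{\overline x\}$ with $\|\overline x\|+\delta\leqslant R$.*

*Then a point within distance $\delta$ of $\mathcal F^*(\overline b)$ can be found in $N=\lceil5n\ln(12nR/\varepsilon)\rceil$ calls of accuracy $\varepsilon/(5N)$.*

*Proof* Case (a) follows from Theorem 1. In case (b), for $\|b-\overline b\|_\infty\leqslant\varepsilon$ the point of $\mathcal S(\overline c,b)$ lies in $\overline x+\delta B\subset X$. Hence $\mathcal F^*(b)=\mathcal S(\overline c,b)$, and Theorem 1 applies again. □

Under the strong Lipschitz stability assumed in [4], every $\kappa>\operatorname{lip}\mathcal S(\overline c,\overline b)$ satisfies the Lipschitz requirement in (b) for some $\rho$. This radius concerns $b$ only. The size of the admissible perturbations of $\overline c$, which is of order $\theta$ in Example 1, plays no role.

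The same procedure solves problems with no objective function. The averaging in the next proof is that of the accuracy certificates in [18].

**Theorem 2** *Let $G:X\to\mathbb{R}^n$ be a known continuous monotone mapping. With the notation of Eq. 3, at most $N$ calls of accuracy $h$ produce $\widehat x$ such that, for some $b\in C(T,\mathbb{R})$ with $\overline b-\varepsilon\leqslant b\leqslant\overline b$,*

$$
\widehat x\in\mathcal F(b)\quad\text{and}\quad G(\widehat x)'(x-\widehat x)\geqslant0\ \text{ for all }x\in\mathcal F(b).
$$

*Proof* Let the local rule return a solution $x$ of the variational inequality for $G$ on $W$. It exists because $W$ is compact and convex and $G$ is continuous [13, Ch. I]. Take $H:=\{u\in X\mid G(x)'(u-x)<0\}$.

By Eq. 4, $\max_{i\in I}G(x^i)'(x-x^i)\geqslant0$ on $K$. The minimax theorem gives convex weights $\mu_i$ with $\sum_i\mu_iG(x^i)'(x-x^i)\geqslant0$ on $K$. The point $\widehat x:=\sum_i\mu_ix^i$ belongs to $K$ and satisfies $\varphi(\widehat x)\leqslant\varepsilon$.

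By monotonicity, $G(x)'(x-\widehat x)\geqslant0$ for all $x\in K$. Replace $x$ by $\widehat x+s(x-\widehat x)$, divide by $s$ and let $s\downarrow0$. We obtain $G(\widehat x)'(x-\widehat x)\geqslant0$ on $K$, and Lemma 1 completes the proof. □

Centroids are hard to compute. For linear problems they can be avoided at the price of a factor $n$ in the number of calls.

**Proposition 2** *Let the constraints be linear, $f(x)=\overline c'x$ and $X=[-1,1]^n$, with the supremum norm. Assume that $\overline c$, $\varepsilon\in(0,1]$ and the returned pairs $(a_t,\overline b_t)$ are rational, each of encoding length at most $S$. Then a backward $\varepsilon$-solution can be found in time polynomial in $n$ and $S$, with $N'=O(n^2\ln(2n/\varepsilon))$ calls of accuracy $\varepsilon/(5N')$.*

*Proof* We use the central-cut ellipsoid method [9, Thm. 3.2.1 and its proof] in the following form. Given a rational $h\in(0,1]$, it generates $O(n^2\ln(2n/h))$ rational points $y^k$, of encoding length polynomial in $n$ and $\ln(1/h)$. After each one it receives a nonzero rational vector $u^k$. It runs in polynomial time, and the set

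$$
\{y\in[-2,2]^n\mid(u^k)'(y-y^k)\leqslant0\text{ for all }k\}
$$

has volume less than $(2h)^n$.

Choose $N'$ of the stated order so that $N'$ points suffice for $h=\varepsilon/(5N')$. Run the procedure of Theorem 1 with these points. If $K_k\cap(y^k+hB)=\emptyset$, skip the test and leave the sets unchanged.

In every case $Z_{k+1}$ misses $y^k+hB$. If it is nonempty, its closure is a rational polytope, and linear programming gives $u^k\neq0_n$ with $(u^k)'(y-y^k)\leqslant0$ on $Z_{k+1}+hB$. The volume bound therefore forces termination within $N'$ iterations. Step 3 of Proposition 1 is unchanged. Taking each $x^k$ to be an optimal vertex of $K_k\cap(y^k+hB)$ keeps all encoding lengths polynomial. □

## 4 A Lower Bound in Terms of the Lipschitz Constant

In this section $\mathbb{R}^n$ has the supremum norm and $X=[-1,1]^n$. Let $\mathcal P(n,\kappa)$ be the class of linear problems with the following properties:

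- $\mathcal S$ is single-valued and Lipschitz continuous near $(\overline c,\overline b)$;
- $\mathcal S(\overline c,\cdot)$ is single-valued and $\kappa$-Lipschitz on the whole of $C(T,\mathbb{R})$;
- the nominal solution satisfies $\|\overline x\|\leqslant3/4$.

The proof below adapts the resisting oracle of Nemirovsky and Yudin [19] so that the resulting problem belongs to this class.

**Theorem 3** *Let $n\geqslant3$ and $\kappa\geqslant32$. A deterministic algorithm which finds a point within distance $1/4$ of $\overline x$ for every problem in $\mathcal P(n,\kappa)$ needs, in the worst case, more than $(n-2)\lfloor\log_{32}\kappa\rfloor$ calls to a maximizing oracle.*

*Proof* Put $d:=n-2$, $q:=\lfloor\log_{32}\kappa\rfloor$ and $\sigma:=4\cdot32^{-q}$. Write $x=(y,u,z)\in\mathbb{R}^d\times\mathbb{R}\times\mathbb{R}$, and take $\overline c:=(\sigma/n,\dots,\sigma/n,1)'$. We build a finite list of affine functions $\psi$ of $(y,u)$. Each one represents the constraint $(z-\psi)/2\geqslant0$. Suppose that the algorithm makes at most $dq$ calls. By adding calls, we may assume that it makes exactly $dq$.

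*Step 1. The answers.* Divide the calls into rounds $r=0,\dots,q-1$ of $d$ calls each. Set

$$
w_r:=4^{-r},\qquad\sigma_r:=8^{-r},\qquad\nu_r:=\sigma_rw_r/4,\qquad p^0:=0_d.
$$

At the start of round $r$, add to the list the $2d$ functions $\nu_r+\sigma_r(\pm(y_j-p_j^r)-w_r)$. Their maximum is

$$
\Gamma_r(y):=\nu_r+\sigma_r(\|y-p^r\|-w_r).
$$

At a call $(\widetilde y,\widetilde u,\widetilde z)$, choose $j$ maximizing $|\widetilde y_j-p_j^r|$ among the coordinates not yet chosen in this round. Take $s_j\in\{-1,1\}$ with $s_j(\widetilde y_j-p_j^r)\geqslant0$, and add the function $\nu_r+\sigma_rs_j(y_j-p_j^r)$. Answer with a function of the current list which is largest at the query point. At the end of the round put $p^{r+1}:=p^r-(w_r/2)s$.

After the last round add the two functions $\pm\sigma(u-u^*)$, where $u^*\in\{-1/2,1/2\}$.

*Step 2. The answers are valid for both values of $u^*$.* The value answered at a call of round $r$ is at least $\max\{\nu_r,\Gamma_r(\widetilde y)\}$. Later functions of the same round do not exceed the answered value, by the choice of $j$.

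All functions of round $r$ are bounded above by $U_r(y):=\nu_r+\sigma_r\|y-p^r\|$. Since $\|y-p^{r+1}\|\leqslant3w_r/2+[\|y-p^r\|-w_r]_+$, we have

$$
U_{r+1}(y)\leqslant\Big(\frac1{32}+\frac34\Big)\nu_r+\sigma_r\big[\|y-p^r\|-w_r\big]_+\leqslant\max\{\nu_r,\Gamma_r(y)\}\leqslant U_r(y).
$$

This covers all later rounds. The last two functions are at most $3\sigma/2\leqslant\nu_{q-1}$ on $X$.

*Step 3. Stability.* Write $\xi=(y,u)$. The constraints have the form $(z+\alpha_t\xi_{j(t)})/2\geqslant b_t$, with $\sigma\leqslant|\alpha_t|\leqslant1$, so $\|a_t\|_*\leqslant1$. Both signs of $\alpha_t$ occur for each coordinate.

Eliminating $\xi$ shows that, for any $b$, the feasible values of $z$ form an interval $[z(b),+\infty)$. Here $z(b)$ is a maximum of fixed convex combinations of pairs of the numbers $2b_t$, so it is 2-Lipschitz. For feasible $z$, the least feasible value of $\xi_j$ is

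$$
\xi_j(z,b)=\max\{(2b_t-z)/\alpha_t\mid j(t)=j,\ \alpha_t>0\}.
$$

The function $z+(\sigma/n)\sum_j\xi_j(z,b)$ is strictly increasing in $z$. Hence the unique solution is $(\xi(z(b),b),z(b))$, and the same argument applies to every $c$ near $\overline c$. This solution is Lipschitz in $b$ with constant $4/\sigma=32^q\leqslant\kappa$.

*Step 4. The nominal solution.* For $r<q$ we have $\|p^q-p^{r+1}\|\leqslant w_r/4$. So, with the signs of round $r$,

$$
s_j(p_j^q-p_j^r)\in[-3w_r/4,-w_r/4]\quad\text{for all }j.
$$

Thus every function of round $r$ is nonpositive at $p^q$, and $(p^q,u^*,0)$ is feasible. All feasible points satisfy $z\geqslant\sigma|u-u^*|$. Therefore $\overline x=(\overline y,u^*,0)$, and $\Gamma_0(\overline y)\leqslant0$ gives $\|\overline y\|\leqslant3/4$.

We have two problems of $\mathcal P(n,\kappa)$ which produce the same answers and whose solutions are at distance at least 1. The algorithm fails on one of them. □

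**Corollary 2** *Let $n\geqslant3$, and consider deterministic algorithms with a maximizing oracle in the setting of this section.*

(a) *If $\delta\leqslant1/4$ and $\kappa\geqslant\max\{32,n/\delta\}$, the worst-case number of calls needed to locate $\overline x$ within distance $\delta$ on $\mathcal P(n,\kappa)$ is $\Theta(n\ln\kappa)$.*

(b) *If $\varepsilon\leqslant\min\{1/n,1/128\}$, the worst-case number of calls needed to find a backward $\varepsilon$-solution is $\Theta(n\ln(1/\varepsilon))$.*

*Proof* The upper bounds are Corollary 1(b) and Theorem 1. The lower bound in (a) is Theorem 3. For (b), take $\kappa=1/(4\varepsilon)$. On $\mathcal P(n,\kappa)$ every backward $\varepsilon$-solution is within $1/4$ of $\overline x$, as in the proof of Corollary 1(b). □

## 5 Unperturbed Subproblems in the Linear Case

The finite subproblem behind Theorem 1 has shifted right hand sides. For linear constraints the shifts can be removed.

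**Theorem 4** *Assume that the constraints are linear, and let $0<\varepsilon\leqslant R$. An $\varepsilon$-discretization can be found in*

$$
O\big(n^6\ln^2(2nR/\varepsilon)\big)
$$

*calls to an oracle of accuracy $\gamma$, for a suitable $\gamma>0$ with $\ln(R/\gamma)=O(n\ln(2nR/\varepsilon))$. The implied constants are absolute.*

The difficulty is that an unshifted constraint may exclude points accepted earlier. We shall construct $n+2$ groups of constraints and $n+2$ almost feasible points, so that each point satisfies all the groups except possibly its own. Radon's theorem then gives a point satisfying every group, as in the usual proof of Helly's theorem.

Throughout the section the constraints are linear. For a nonempty compact convex set $K\subset X$ and $h>0$, put

$$
T(K,h):=\{t\in T\mid\max_K\varphi_t>h\}.
$$

We call $K$ *$h$-safe* if $K[T(K,h)]\neq\emptyset$. If $K$ is $h$-safe and $E\subset T(K,h)$, then $K[E]$ is $h$-safe too, because $T(K[E],h)\subset T(K,h)$.

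The first lemma finds a point with a large slack in every constraint which is strongly violated on its sublevel set.

**Lemma 4** *Let $K$ be a known $h$-safe set and $\gamma\leqslant h$. At most $(n+1)(1+7n\ln(1+R/h))$ calls produce finite sets $E'\subset E\subset T(K,h)$ and a point $y\in K[E']$ such that:*

(a) *$\varphi(y)\leqslant8h$;*

(b) *$f(y)\leqslant f(x)$ for all $x\in K[E]$;*

(c) *with $Y:=\{x\in K[E']\mid f(x)\leqslant f(y)\}$, every $t\in T$ satisfies*
$$
\varphi_t(y)\leqslant8h-\frac{\max_Y\varphi_t-7h}{M}.
$$

*Proof* Start with $E:=\emptyset$ and $z:=+\infty$. Repeat the following while $Z:=\{x\in K[E]\mid f(x)<z\}$ is nonempty. Take the points $p_0,\dots,p_n,\overline p$ of Lemma 3(b) for $L:=Z+hB$. The balls of radius $h$ around them meet $Z$. Test $p_0,\dots,p_n$ at level $h$.

- If some $p_i$ has outcome (R), add the returned index to $E$. It belongs to $T(K,h)$, and the new $Z$ misses $p_i+hB$.
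- Otherwise let $y$ minimize $f$ on $K[E]\cap(\overline p+hB)$. Then $f(y)<z$. Record $y$ and $E':=E$, and put $z:=f(y)$. The new $Z$ misses $\overline p+hB$.

Each iteration multiplies $\operatorname{vol}L$ by at most $1-e^{-2}<e^{-1/7}$. As in Proposition 1, there are at most $1+7n\ln(1+R/h)$ iterations.

At the end $Z=\emptyset$, whereas $K[E]\neq\emptyset$ because $K$ is $h$-safe. So a record has been made, and the last one satisfies (b).

Consider the iteration of that record. Each $\varphi_t$ is affine and 1-Lipschitz on $\mathbb{R}^n$, so (A) gives $\varphi_t(p_i)\leqslant7h$ for all $t$ and $i$. Hence $\varphi_t(\overline p)\leqslant7h$, which proves (a). Moreover $Y\subset L$, and Eq. 2 yields

$$
\max_Y\varphi_t-7h\leqslant\sup_L\varphi_t-\varphi_t(\overline p)\leqslant M(7h-\varphi_t(\overline p)).
$$

Since $\varphi_t(y)\leqslant\varphi_t(\overline p)+h$, we obtain (c). □

Properties (b) and (c) refer to different sets of constraints. By repeating the lemma and using the pigeonhole principle, we obtain their counterparts for a single set.

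**Lemma 5** *Let $K$ be a known $h$-safe set and $\gamma\leqslant h$. Let $m$ be a positive integer such that*

$$
2^m>(m+1)(1+2mR/h)^n, \tag{5}
$$

*and put $h^+:=(8mM+7)h$. Then $m$ applications of Lemma 4 produce a finite set $D\subset T(K,h)$, a number $z$ and a point $q\in K$ such that:*

(a) *$\varphi(q)\leqslant8h$ and $f(q)\leqslant f(x)$ for all $x\in K[D]$;*

(b) *$K^+:=\{x\in K[D]\mid f(x)\leqslant z\}$ is nonempty and $h^+$-safe;*

(c) *$\varphi_t(q)\leqslant0$ for all $t\in T(K^+,h^+)$.*

*Proof* Put $K_0:=K$. For $r=1,\dots,m$, apply Lemma 4 to $K_{r-1}$, obtaining $E_r'$, $E_r$, $y^r$ and $Y_r$. Set $K_r:=K_{r-1}[E_r]$. All these sets $K_r$ are $h$-safe, and $E_r\subset T(K,h)$.

The $2^m$ sums $\sum_{i\in I}y^i$, with $I\subset\{1,\dots,m\}$, lie in $mRB$. By comparison of volumes, this ball contains at most $(1+2mR/h)^n$ points at mutual distances greater than $h$. By Eq. 5, two distinct subsets of the same cardinality have sums at distance at most $h$. Removing their common elements, we obtain disjoint sets $I,J$ with

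$$
|I|=|J|=:s\in[1,m/2],\qquad\Big\|\sum_{i\in I}y^i-\sum_{i\in J}y^i\Big\|\leqslant h. \tag{6}
$$

Name them so that $r:=\max(I\cup J)$ belongs to $I$, and define

$$
D:=E_1\cup\dots\cup E_{r-1}\cup E_r',\qquad z:=f(y^r),\qquad q:=\frac1s\sum_{i\in J}y^i.
$$

Then $K^+=Y_r$.

Each $i\in J$ is smaller than $r$. So $K[D]\subset K_i$, and Lemma 4(b) gives $f(y^i)\leqslant f(x)$ on $K[D]$. Assertion (a) follows from the quasiconvexity of $f$ and the convexity of $\varphi$.

Let $t\in T(K^+,h^+)$. Lemma 4(c) gives $\varphi_t(y^r)\leqslant-8(m-1)h\leqslant0$. Since $y^r\in K^+$, this proves (b). Finally, $\varphi_t$ is affine, so Eq. 6 and Lemma 4(a) give

$$
s\varphi_t(q)\leqslant h+\sum_{i\in I}\varphi_t(y^i)\leqslant h+8(s-1)h-8(m-1)h<0,
$$

because $s\leqslant m-1$. This proves (c). □

*Proof of Theorem 4* We proceed in three steps.

*Step 1. Parameters.* Put $Q:=2nR/\varepsilon\geqslant2n$ and

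$$
m:=\lceil c_0n^2\ln Q\rceil,\qquad\lambda:=8mM+7,\qquad h_j:=\frac\varepsilon8\lambda^{j-n-2},\qquad\gamma:=h_1,
$$

where $c_0\geqslant1$ is an absolute constant. We have $m\leqslant c_0Q^3$ and $\lambda\leqslant71c_0Q^5$. For $h=h_1$, the logarithm of the right hand side of Eq. 5 is therefore $O(n^2(\ln c_0+\ln Q))$, with an implied constant independent of $c_0$.

Thus, for $c_0$ large enough, Eq. 5 holds for every $h\geqslant h_1$. It implies $n\ln(1+R/h_1)\leqslant m$. This gives the bound on $\gamma$, and shows that each application of Lemma 4 takes $O(nm)$ calls.

*Step 2. The groups of constraints.* The set $K^1:=X$ is $h_1$-safe because $\mathcal F(\overline b)\neq\emptyset$. For $j=1,\dots,n+2$, apply Lemma 5 to $(K^j,h_j)$. We obtain $D_j$, $z_j$, $q^j$ and an $h_{j+1}$-safe set $K^{j+1}$. The total number of calls is $O(n^2m^2)$, as required.

We claim that

$$
q^j\in X[D_i]\quad\text{whenever }i\neq j. \tag{7}
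$$

For $i<j$, this follows from $q^j\in K^j\subset X[D_i]$. For $i>j$, we have $D_i\subset T(K^i,h_i)\subset T(K^{j+1},h_{j+1})$, and Lemma 5(c) applies.

*Step 3. The solution.* Let $D:=\bigcup_jD_j$. The set

$$
K^{n+3}=\{x\in X[D]\mid f(x)\leqslant\min_jz_j\}
$$

is nonempty, so it contains a minimizer $x^*$ of $f$ on $X[D]$. Since $x^*\in K^j[D_j]$, Lemma 5(a) gives $f(q^j)\leqslant f(x^*)$ and $\varphi(q^j)\leqslant8h_j\leqslant\varepsilon$ for $j=1,\dots,n+2$.

By Radon's theorem there are disjoint sets $J_1,J_2\subset\{1,\dots,n+2\}$ and a point

$$
\widehat x\in\operatorname{conv}\{q^j,\ j\in J_1\}\cap\operatorname{conv}\{q^j,\ j\in J_2\}.
$$

Each $i$ is missing from $J_1$ or from $J_2$, so Eq. 7 yields $\widehat x\in X[D]$. Also $f(\widehat x)\leqslant f(x^*)$ and $\varphi(\widehat x)\leqslant\varepsilon$. Hence $(D,\widehat x)$ is an $\varepsilon$-discretization. □

As an application, the stopping test of the Remez algorithm can be met with polynomially many maximizations of the error, without any Haar condition.

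**Corollary 3** *Let $\psi,u_1,\dots,u_d$ be continuous functions of supremum norm at most 1 on a compact metric space $\Omega$. Assume that $\|\xi\|_\infty\leqslant\beta\|\sum_i\xi_iu_i\|_\infty$ for all $\xi\in\mathbb{R}^d$, with $\beta\geqslant1$ known, and let $0<\varepsilon\leqslant1$. Then $O(d^6\ln^2(2d\beta/\varepsilon))$ maximizations over $\Omega$ of errors $|\psi-\sum_i\xi_iu_i|$ produce $p\in\operatorname{span}\{u_i\}$, a number $z\geqslant0$ and a finite set $\Omega_0$ such that:*

(a) *$|\psi-p|=z$ on $\Omega_0$, and $z$ is the error of best uniform approximation of $\psi$ on $\Omega_0$ (zero if $\Omega_0$ is empty);*

(b) *$\|\psi-p\|_\infty\leqslant z+\varepsilon$.*

*Proof* Minimize $z$ over $X:=[-4\beta,4\beta]^d\times[0,2]$ subject to

$$
\frac1{d+1}\Big(z\pm\Big(\sum_i\xi_iu_i(\omega)-\psi(\omega)\Big)\Big)\geqslant0,\qquad\omega\in\Omega.
$$

Apply Theorem 4 in the supremum norm, with tolerance $\varepsilon/(d+1)$. This gives (b). Since $(0_d,1)$ is feasible, $z\leqslant1$. Hence $\|p\|_\infty\leqslant3$ and $\|\xi\|_\infty\leqslant3\beta$.

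The bounds on $\xi$ and the upper bound on $z$ are therefore inactive. By convexity, the solution remains optimal when we delete them together with the inactive constraints of $D$. The points of the remaining constraints form $\Omega_0$, and (a) follows. □

## 6 Unperturbed Subproblems in the Convex Case

Theorem 1 does not distinguish between linear and nonlinear constraints. Theorem 4, on the other hand, has no nonlinear counterpart, whatever deterministic rule is used to select the constraints.

In this section $x=(y,w,z)\in\mathbb{R}^{n-2}\times\mathbb{R}\times\mathbb{R}$. The norm is $\max\{\|y\|_2,|w|,|z|\}$, $X$ is its unit ball, and $f(x)=z$.

**Theorem 5** *Let $n\geqslant4$ and $0<\varepsilon\leqslant1/8$. A deterministic algorithm needs, in the worst case, more than $(8\varepsilon)^{-(n-3)/2}$ calls to a maximizing oracle to find an $\varepsilon$-discretization. This holds even for problems having a known point at which $\varphi\leqslant-1/4$.*

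*Proof* Put $N:=\lfloor(8\varepsilon)^{-(n-3)/2}\rfloor$. As before, we may suppose that the algorithm makes exactly $N$ calls.

*Step 1. The answers.* Start with $l_0:=0$, $u_0:=1/2$ and the interval $J_0:=(-1,1)$. Let $(\widetilde y,\widetilde w,\widetilde z)$ be the $k$th query. Choose a Euclidean unit vector $a_k$ with $a_k'\widetilde y=\|\widetilde y\|_2$. Then choose $p^k$ such that

$$
\|p^k\|_2=\tfrac12+2\varepsilon,\qquad a_i'p^k\leqslant\tfrac12\quad\text{for }i=1,\dots,k. \tag{8}
$$

Such a point exists. Each inequality removes from the sphere a cap of angular radius $\vartheta<\pi/2$, where $\sin^2\vartheta=1-(1+4\varepsilon)^{-2}\leqslant8\varepsilon$. The convex hull of the cap lies in the half-ball with the same base. By monotonicity of surface area, the relative area of the cap is at most $\frac12(\sin\vartheta)^{n-3}$. So $N$ caps cover at most half of the sphere.

Choose $w_k\in J_{k-1}\setminus\{\widetilde w\}$. Put $s:=|\widetilde w-w_k|\in(0,2]$ and $\alpha:=(u_{k-1}-l_{k-1})/4$, and define

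$$
\psi_k(y,w):=l_{k-1}+\alpha\Big(|w-w_k|+\frac s8\|y-p^k\|_2\Big),
$$

$$
l_k:=l_{k-1}+\frac{\alpha s}2,\qquad u_k:=l_{k-1}+\alpha s,\qquad J_k:=\Big\{w\in J_{k-1}\ \Big|\ |w-w_k|<\frac s4\Big\}.
$$

Then $l_{k-1}<l_k<u_k<u_{k-1}$, and $J_k$ is a nonempty open interval. On $X$ we have

$$
l_{k-1}\leqslant\psi_k\leqslant u_{k-1},\qquad\psi_k(\widetilde y,\widetilde w)\geqslant u_k,\qquad\psi_k(y,w)\leqslant l_k\ \text{ if }w\in J_k. \tag{9}
$$

With $\Psi_k:=\max_{i\leqslant k}\psi_i$, the oracle returns the convex 1-Lipschitz function

$$
\varphi_k(x):=\max\Big\{a_k'y-\tfrac12,\ \tfrac12(\Psi_k(y,w)-z)\Big\}.
$$

*Step 2. The problem.* Take $T:=\{1,\dots,N+1\}$, with $\varphi_{N+1}(x):=\|y\|_2-1/2$. Then

$$
\varphi(x)=\max\Big\{\|y\|_2-\tfrac12,\ \tfrac12(\Psi_N(y,w)-z)\Big\},
$$

and $\varphi(0,0,1)\leqslant-1/4$. By Eq. 9, for $i>k$ the function $\psi_i$ is at most $u_k$ on $X$. Thus $\Psi_N=\Psi_k$ at the $k$th query. In view of the choice of $a_k$, every answer is a most violated constraint.

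*Step 3. No subproblem succeeds.* Let $D\subset\{1,\dots,N\}$. If $D=\emptyset$, the minimizers of $f$ on $X[D]$ have $z=-1$, and hence $\varphi\geqslant1/2>\varepsilon$.

Otherwise let $k:=\max D$. Every point of $X[D]$ satisfies $z\geqslant\psi_k(y,w)\geqslant l_{k-1}$, and $z=l_{k-1}$ is possible only at $(p^k,w_k,l_{k-1})$. This point does belong to $X[D]$, by Eqs. 8 and 9 and the fact that $w_k\in J_i$ for $i<k$. It is therefore the unique minimizer of $f$ on $X[D]$, and it violates the last constraint by $2\varepsilon$. □

On these same problems, Theorem 1 gives a backward $\varepsilon$-solution in $\lceil5n\ln(12n/\varepsilon)\rceil$ calls.

## 7 Conclusions and Open Problems

Under the standing assumptions of Section 1, and counting oracle calls, we have obtained the following.

- An exact optimal solution for a right hand side within $\varepsilon$ of the nominal one can be found in $\lceil5n\ln(12nR/\varepsilon)\rceil$ calls (Theorem 1). The same holds for continuous monotone variational inequalities (Theorem 2).
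- A Lipschitz constant of the argmin mapping with respect to $b$, together with its radius of validity, controls the cost of locating the solution. No growth constant is needed (Corollary 1).
- For deterministic methods in the supremum norm, these two bounds for optimization problems have the optimal order in the ranges given in Corollary 2.
- With linear constraints, the stopping test of the exchange methods can be met in polynomially many calls (Theorem 4).
- With nonlinear convex constraints, no deterministic method meets that test in polynomially many calls (Theorem 5). Shifting the right hand sides then gives an exponential gain.

For linear constraints, the exact order of the cost of an $\varepsilon$-discretization remains open: our lower bound is linear in $\ln(R/\varepsilon)$, while the upper bound is quadratic. We also do not know whether the factor $n$ inside the logarithm of Theorem 1 is necessary when $\varepsilon/R$ is constant.
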